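# Identification of Hölder Gibbs Measures at the Optimal Rate by Maximum Likelihood and Minimum Relative Entropy

Claude

*Autonomous unpublished manuscript*

A sample of length $n$ is drawn from a Gibbs measure with an unknown primitive grammar and an unknown potential, Lipschitz for a given metric $d_\theta$. We apply the maximum likelihood and minimum relative entropy criteria, without penalty, to a whole Lipschitz ball having the true potential in its interior. Both recover the grammar and approach the measure in relative entropy at the rate $n^{s-1}$, where $s$ is the root of a pressure equation. This holds for every $\theta\in(0,1)$, and the rate is optimal in the local minimax sense. The radius of the ball can be computed from the sample.

**KEY WORDS:** Relative entropy; Gibbs measures; grammars; maximum likelihood; minimax rate.

## 1. INTRODUCTION

To model a symbolic sequence by a Gibbs measure, one has to find two objects: a grammar, which lists the allowed transitions, and a potential, which fixes the frequencies of the allowed words. Collet, Galves and Lopes [1] showed how to find the grammar when the potential is known. For the potential, Chazottes, Floriani and Lima [2] proposed two criteria. One maximizes the likelihood of the sample. The other minimizes the relative entropy of the cyclic empirical measure.

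It is proved in ref. 2 that each wrong Hölder potential eventually loses against the true one. The time this takes depends on the wrong potential, so the result does not produce an estimate. Convergence is obtained there when the search is confined to a fixed finite range, and the limit is then the true measure only if that measure has this range. No speed is given.

Here we run the same two criteria over all grammars and over a full ball of potentials of arbitrary range. Fix $\theta\in(0,1)$, and suppose that the radius of the ball exceeds the $\theta$-Hölder seminorm of the true potential $\phi$. Let $s\in(0,1)$ solve

$$P(s\phi)-sP(\phi)=2s\log(1/\theta), \tag{1}$$

where $P$ is the pressure. We prove that almost surely, for large $n$, both criteria select the true grammar and a measure $\hat\mu_n$ with

$$h(\mu_\phi\,|\,\hat\mu_n)+h(\hat\mu_n\,|\,\mu_\phi)\le C\,n^{s-1}$$

(Theorem 1). The radius can be read from the sample, so only $\theta$ has to be given (Corollary 2). No estimator does better, by more than a constant factor, uniformly over a small neighbourhood of $\phi$ (Theorem 2).

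It may be unexpected that this holds for every $\theta$. For large classes, the general theory of Birgé and Massart [3] gives only suboptimal rates for unpenalized estimators, and maximum likelihood can really be suboptimal over Hölder classes of low smoothness [4]. Exceptions are known for independent data and classes indexed by sets [5]. The usual obstruction is present in our problem: when $s>1/2$, some potentials fit the sample better than $\phi$ although they are polynomially farther away than $n^{s-1}$ (Proposition 3). Thus comparison with the true potential, on which refs. 2 and 3 both rest, cannot by itself give the optimal rate.

Since ref. 2, McGoff, Mukherjee, Nobel and Pillai [6] have proved consistency of maximum likelihood for compact families of Gibbs measures, even under observational noise, and ref. 7 treats Bayesian procedures. These results come without rates. Denker, Kesseböhmer, Lopes and Lopes [8] study the limit law of the estimator in finite-dimensional families. For infinite memory, rates are known for estimators that select a Markov order or a context tree [9, 10, 11]. The closest result is the Kullback–Leibler oracle inequality of Garivier and Lerasle [11], for a penalized estimator whose penalty carries a factor $\log n$. Bounds on the worst-case coding redundancy under continuity conditions are given in ref. 12. We know of no earlier optimal rate for the unpenalized criteria over a Hölder ball of potentials.

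Our proof expands a potential over cylinders, in a form dual to the known formula for the Kantorovich distance on an ultrametric space [13]. The optimality conditions then hold word by word, as in regularized maximum entropy estimation [14]. We use the gain on short words to pay for the loss on long ones, an idea familiar from the Lasso [15]. The main new ingredient is Lemma 3, which makes this possible for shift-invariant measures, without logarithmic loss.

Section 2 collects standard facts, and Section 3 proves three estimates on relative entropy. The identification theorem is in Section 4. Section 5 concerns finite-range potentials and the choice of the radius, and Section 6 contains the lower bounds.

## 2. MEMORANDUM

### 2.1. Grammars and Potentials

The alphabet is $\{1,\dots,N\}$, with $N\ge2$. A *grammar* is a primitive $N\times N$ matrix $G$ of zeros and ones. It defines the subshift $\Omega_G$ of sequences $x=x_1x_2\cdots$ with $G(x_i,x_{i+1})=1$ for all $i$. The shift is $\sigma$. Inequalities between grammars are entrywise. We fix $\ell$ such that all entries of $G^\ell$ are positive for every grammar $G$.

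Words are admissible for $G$, and the empty word is included. A word $w$ has length $|w|$ and cylinder $[w]$. Measures are probability measures. We write $\nu[w]=\nu([w])$, $\nu(f)=\int f\,d\nu$ and $S_nf=\sum_{j<n}f\circ\sigma^j$. A function has *range* $K$ if it depends only on the first $K$ symbols.

Fix $\theta\in(0,1)$ and put $\alpha=\log(1/\theta)$. For $f:\Omega_G\to\mathbb R$, let

$$\operatorname{var}_kf=\sup\{|f(x)-f(y)|:x_i=y_i\text{ for }1\le i\le k\},\qquad |f|_\theta=\sup_{k\ge0}\theta^{-k}\operatorname{var}_kf.$$

This is the Lipschitz seminorm for the metric $d_\theta(x,y)=\theta^k$, where $k$ is the length of the longest common prefix. Let $\Phi_\theta(G)=\{f:|f|_\theta<\infty\}$ and $B_R(G)=\{f:|f|_\theta\le R\}$. The ball $B_R(G)$ is convex, and is compact modulo constants in the uniform norm.

We fix $D\ge1$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $N,\theta,D$ and may change from line to line. The notation $X\asymp Y$ means $cY\le X\le CY$.

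### 2.2. Gibbs Measures

The following facts are in refs. 16 and 17. For $\psi\in\Phi_\theta(G)$, the pressure $P(\psi)=P(\psi,G)$ is the maximum of $h(\nu)+\nu(\psi)$ over invariant measures, where $h(\nu)$ is the entropy. It is attained only at the Gibbs measure $\mu_\psi=\mu_\psi^G$, which has full support.

Let $b>0$ be the leading eigenfunction of the transfer operator of $\psi$, and put $g_\psi=e^{\psi-P(\psi)}\,b/(b\circ\sigma)$. Then $\log g_\psi$ is the normalized potential equivalent to $\psi$. We set $g_\psi(ax)=0$ when $ax\notin\Omega_G$. Under $\mu_\psi$, the number $g_\psi(ax)$ is the conditional probability that the first symbol is $a$, given that the rest of the sequence is $x$.

For $\psi\in B_D(G)$ we have $g_\psi\ge c$ on $\Omega_G$, $|\log g_\psi|_\theta\le C$, and

$$\mu_\psi[w]\asymp e^{S_k\psi(x)-kP(\psi)}\asymp e^{S_k\log g_\psi(x)},\qquad x\in[w],\ |w|=k. \tag{2}$$

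The constants are uniform because $\operatorname{var}_k\log b\le\sum_{j>k}\operatorname{var}_j\psi$ for $k\ge1$, while primitivity bounds $\operatorname{var}_0\log b$. For admissible $aw$ and $wa$, it follows that

$$\mu_\psi[aw]\ge c\,\mu_\psi[w],\qquad \mu_\psi[wa]\ge c\,\mu_\psi[w],\qquad c^{|w|}\le\mu_\psi[w]\le Ce^{-c|w|}. \tag{3}$$

The last bound holds because every point has at least two preimages under $\sigma^\ell$.

The operator $\mathcal Lf(x)=\sum_ag_\psi(ax)f(ax)$ satisfies $\mathcal L1=1$ and $\mu_\psi(f\cdot F\circ\sigma)=\mu_\psi(F\,\mathcal Lf)$. If $u\ge0$ has range $K\ge1$, then

$$\mathcal L^{K+\ell}u\asymp\mu_\psi(u)\quad\text{everywhere}. \tag{4}$$

Indeed, for $|w|=K$, (2) shows that $\mathcal L^K1_{[w]}(x)\asymp\mu_\psi[w]$ when $wx$ is admissible, and the function vanishes otherwise. Applying $\mathcal L^\ell$ removes this restriction.

Finally, for $f\in\Phi_\theta(G)$,

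$$P(\psi+f)-P(\psi)=\lim_{n\to\infty}\frac1n\log\mu_\psi(e^{S_nf}). \tag{5}$$

The function $\lambda\mapsto P(\psi+\lambda f)$ is convex and analytic, with derivative $\mu_\psi(f)$ at $0$. Its second derivative is positive unless $f$ is cohomologous to a constant.

### 2.3. Relative Entropy

Let $D_n(\nu|\mu)=\sum_{|w|=n}\nu[w]\log(\nu[w]/\mu[w])$ and $h(\nu|\mu)=\limsup D_n(\nu|\mu)/n$. For an invariant measure $\nu$ on $\Omega_G$, (2) gives

$$h(\nu|\mu_\psi)=P(\psi)-\nu(\psi)-h(\nu),\qquad D_n(\nu|\mu_\psi)\le n\,h(\nu|\mu_\psi)+C. \tag{6}$$

The first formula is equation (15) of ref. 2, and its proof does not need ergodicity. The second uses that the entropy of the $n$-th marginal of $\nu$ is at least $nh(\nu)$. If an invariant $\nu$ is not carried by $\Omega_G$, then $h(\nu|\mu_\psi)=\infty$.

Let $g_\nu(ax)$ be the conditional probability under $\nu$ of the first symbol $a$ given the rest $x$. Then $h(\nu)=-\nu(\log g_\nu)$. So $h(\nu|\mu_\psi)$ is the $\nu$-average over $x$ of the Kullback–Leibler divergence of $g_\nu(\cdot\,x)$ from $g_\psi(\cdot\,x)$. Put

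$$\Delta_{\nu,\psi}(x)=\sum_a|g_\nu(ax)-g_\psi(ax)|.$$

Pinsker's inequality, and the bound of the divergence by the $\chi^2$ distance together with $g_\psi\ge c$, give

$$\tfrac12\,\nu(\Delta_{\nu,\psi}^2)\le h(\nu|\mu_\psi)\le C\,\nu(\Delta_{\nu,\psi}^2). \tag{7}$$

## 3. THREE ESTIMATES ON RELATIVE ENTROPY

Throughout this section $\phi\in B_D(G)$, $\mu=\mu_\phi$ and $g=g_\phi$. The measures $\nu$ and $\nu'$ are invariant and carried by $\Omega_G$.

### 3.1. Nonnegative Observables

**Lemma 1.** Let $u\ge0$ have range $K\ge1$, and let $M>0$ satisfy $M\ge(K+\ell)\|u\|_\infty$. Then:

(a) $P(\phi+u/M)-P(\phi)\le C\mu(u)/M$;

(b) $c\,\mu(u)-Mh(\nu|\mu)\le\nu(u)\le C\mu(u)+Mh(\nu|\mu)$;

(c) $S_nu\asymp n\mu(u)$ outside a set of $\mu$-measure at most $2\exp(-cn\mu(u)/M)$.

*Proof.* Put $m=K+\ell$ and $v=mu/M$, so that $0\le v\le1$. Since $e^v\le1+2v$ and $e^{-v}\le1-v/2$, (4) gives

$$\mathcal L^me^{v}\le e^{C\mu(v)},\qquad\mathcal L^me^{-v}\le e^{-c\mu(v)}.$$

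Removing one factor at a time, we see that the integral of $\prod_{j<k}e^{\pm v}\circ\sigma^{jm}$ is at most $e^{Ck\mu(v)}$ for the sign $+$, and at most $e^{-ck\mu(v)}$ for the sign $-$. Split $S_nu$ into the $m$ residue classes of the time index, and apply Hölder's inequality with all exponents equal to $m$. This gives

$$\mu(e^{S_nu/M})\le e^{Cn\mu(u)/M},\qquad\mu(e^{-S_nu/M})\le e^{-cn\mu(u)/M}.$$

Markov's inequality yields (c). By (5) we get (a), and also $P(\phi-u/M)-P(\phi)\le-c\mu(u)/M$. Now (b) follows from the variational principle in the form

$$\pm\nu(u)/M-h(\nu|\mu)\le P(\phi\pm u/M)-P(\phi).\qquad∎$$

### 3.2. Case of Two Gibbs Measures

On a Hölder ball, relative entropy satisfies a weak triangle inequality.

**Lemma 2.** For $\phi,\psi\in B_D(G)$ and every $\nu$,

$$h(\mu_\phi|\mu_\psi)\le C\big(h(\nu|\mu_\phi)+h(\nu|\mu_\psi)\big). \tag{8}$$

In particular $h(\mu_\phi|\mu_\psi)\asymp h(\mu_\psi|\mu_\phi)$. Moreover, $f=\log g_\psi-\log g_\phi$ satisfies

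$$\mu_\phi(f^2)\le C\,h(\mu_\phi|\mu_\psi),\qquad\|f\|_\infty\le C\,h(\mu_\phi|\mu_\psi)^c. \tag{9}$$

*Proof.* Let $u(x)=\big(\sum_a|g_\phi(ax)-g_\psi(ax)|\big)^2$. Then $0\le u\le4$ and $|u|_\theta\le C$. By (7), $\mu(u)\asymp h(\mu_\phi|\mu_\psi)$.

If $u\not\equiv0$, then $u\ge\|u\|_\infty/2$ on a cylinder of length at most $C\log(8/\|u\|_\infty)$. By (3),

$$\|u\|_\infty\le C\mu(u)^c. \tag{10}$$

Since $g_\phi,g_\psi\ge c$, this proves (9).

Let $\varepsilon>0$ be any upper bound for $h(\nu|\mu_\phi)+h(\nu|\mu_\psi)$. To prove $\mu(u)\le C\varepsilon$ we may assume $\varepsilon\le1/2$. By (7), $\nu(u)\le4\varepsilon$. Put $K=\lceil\alpha^{-1}\log(1/\varepsilon)\rceil$, and let $u_K$ be the minimum of $u$ on each cylinder of length $K$. Then $0\le u-u_K\le C\varepsilon$. Lemma 1(b), applied to $u_K$, gives

$$\mu(u)\le C\varepsilon\big(1+\|u\|_\infty\log(1/\varepsilon)\big). \tag{11}$$

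Inserting $\|u\|_\infty\le4$ and using (10), we find $\|u\|_\infty\le C(\varepsilon\log(1/\varepsilon))^c$. Hence $\|u\|_\infty\log(1/\varepsilon)\le C$, and a second use of (11) gives $\mu(u)\le C\varepsilon$. This proves (8). The choice $\nu=\mu_\psi$ gives the symmetry. ∎

### 3.3. Short and Long Words

For $0\le t\le1$ let $p(t)=P(t\log g)=P(t\phi)-tP(\phi)$. This function is convex and nonincreasing. It satisfies $p(1)=0$ and $p(0)=h_{\rm top}>0$, the topological entropy of $\Omega_G$. Equation (1) reads $p(s)=2\alpha s$, so it has a unique root $s=s(\phi)\in(0,1)$, which depends only on the equivalence class of $\phi$. Since $h_{\rm top}-Ct\le p(t)\le(1-t)h_{\rm top}$,

$$c\le s\le\frac{h_{\rm top}}{h_{\rm top}+2\alpha}. \tag{12}$$

Give each word the weight $q(w)=\mu[w]\theta^{2|w|}$. By (3), adding one symbol at either end multiplies $q$ by a factor in $[\zeta,\theta^2]$, for a constant $\zeta>0$.

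For $0<\delta\le1/2$, call $w$ *short* if $q(w)>\delta$, and let $\mathcal C_\delta$ be the set of short words. Every subword of a short word is short. A *leaf* is a word that is not short but whose proper prefixes are all short. The set $\mathcal S_\delta$ of leaves defines a finite partition of $\Omega_G$, a weighted version of a Moran cover [18]. Let $\tau_\delta(x)$ be the length of the leaf containing $x$.

By (1) and (2), $\mu_{s\phi}[w]\asymp q(w)^s$. Therefore

$$q(w)\asymp\delta\ \text{ and }\ |w|\asymp\log(1/\delta)\ \text{ for }w\in\mathcal S_\delta,\qquad\#\mathcal S_\delta\asymp\delta^{-s}. \tag{13}$$

The number of leaves with a prescribed first symbol is also of order $\delta^{-s}$. The function $\theta^{2\tau_\delta}$ is at most $\delta^c$, and its $\mu$-integral is $\sum_{w\in\mathcal S_\delta}q(w)\asymp\delta^{1-s}$. Lemma 1(b) thus gives

$$\nu(\theta^{2\tau_\delta})\le C\delta^{1-s}+C\delta^c\log(1/\delta)\,h(\nu|\mu). \tag{14}$$

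The next lemma controls the difference of two invariant measures on long words by their difference on short words, with an arbitrarily small coefficient.

**Lemma 3.** For every $\eta>0$ there are $\delta_\eta,C_\eta>0$, depending only on $\eta,N,\theta,D$, such that for $\delta\le\delta_\eta$ and all $\nu,\nu'$ the numbers $m_w=|\nu[w]-\nu'[w]|$ satisfy

$$\sum_{w\notin\mathcal C_\delta}\theta^{|w|}m_w\le\eta\sum_{w\in\mathcal C_\delta}\theta^{|w|}m_w+\eta\big(h(\nu|\mu)+h(\nu'|\mu)\big)+C_\eta\delta^{1-s}.$$

*Proof.* Choose $J\ge1$ with $\theta^J/(1-\theta)\le\eta$. Put $\delta'=\zeta^{-J}\delta$, which we may assume to be at most $1/2$. Write $\mathcal C'=\mathcal C_{\delta'}\subset\mathcal C_\delta$ and $\tau'=\tau_{\delta'}$.

For $w\notin\mathcal C_\delta$, let $w'$ be the shortest suffix of $w$ that is not in $\mathcal C'$. Deleting its first symbol gives a word of weight greater than $\delta'$. Hence

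$$q(w')>\zeta^{1-J}\delta\ge\delta,\qquad\delta\ge q(w)>\zeta^{|w|-|w'|+1-J}\delta.$$

So $w'\in\mathcal C_\delta$ and $|w|-|w'|\ge J$.

Put $z_w=(\nu[w]-\nu'[w])/\mu[w]$. Passing from $w'$ to $w$ one symbol at a time, we get

$$|z_w|\le|z_{w'}|+\sum|z_{av}-z_v|,$$

where the sum runs over the suffixes $av$ of $w$ with $v\notin\mathcal C'$. Multiply by $\theta^{|w|}\mu[w]$ and sum over $w\notin\mathcal C_\delta$. By invariance, the left extensions of a word $v$ by $j$ symbols have total mass $\mu[v]$. We obtain

$$\sum_{w\notin\mathcal C_\delta}\theta^{|w|}m_w\le\frac{\theta^J}{1-\theta}\sum_{v\in\mathcal C_\delta}\theta^{|v|}m_v+\frac1{1-\theta}\sum_{v\notin\mathcal C'}\theta^{|v|}\sum_a\mu[av]\,|z_{av}-z_v|. \tag{15}$$

The innermost sum is at most $e_\nu(v)+e_{\nu'}(v)$, where

$$e_\nu(v)=\sum_a\Big|\nu[av]-\frac{\mu[av]}{\mu[v]}\,\nu[v]\Big|.$$

We have $\nu[av]=\int_{[v]}g_\nu(ax)\,d\nu(x)$, while $\mu[av]/\mu[v]$ is within $C\theta^{|v|}$ of $g(ax)$ for every $x\in[v]$. Thus

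$$e_\nu(v)\le\int_{[v]}\big(\Delta_{\nu,\phi}+C\theta^{|v|}\big)\,d\nu.$$

The prefixes of $x$ outside $\mathcal C'$ are those of length at least $\tau'(x)$. Summing geometric series, and then using the arithmetic–geometric mean inequality and (7), we find

$$\frac1{1-\theta}\sum_{v\notin\mathcal C'}\theta^{|v|}e_\nu(v)\le C\,\nu\big(\theta^{\tau'}\Delta_{\nu,\phi}+\theta^{2\tau'}\big)\le\frac\eta2\,h(\nu|\mu)+C_\eta\,\nu(\theta^{2\tau'}).$$

By (14) at the scale $\delta'$, this is at most $\eta h(\nu|\mu)+C_\eta\delta^{1-s}$ when $\delta$ is small enough. The same bound holds for $\nu'$, and (15) gives the result. ∎

## 4. IDENTIFICATION OF POTENTIALS AND GRAMMARS

### 4.1. The Two Criteria

We observe $\omega_1\cdots\omega_n$. As in ref. 2, we close this word into a cycle, but without reference to a grammar. Append a shortest word, of length at most $N$, such that the periodic repetition $\bar\omega$ of the result contains only pairs of consecutive symbols seen in the sample. If there is no such word, append nothing. With $n'\in[n,n+N]$ the length of the cycle, put

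$$T_n=\frac1{n'}\sum_{j<n'}\delta_{\sigma^j\bar\omega}.$$

This measure is invariant and has zero entropy.

A *candidate of radius $R$* is a pair $(G',\psi)$, where $G'$ is a grammar and $\psi\in B_R(G')$. The two criteria to be minimized are

$$\mathcal M_n(G',\psi)=-\frac1n\log\mu^{G'}_\psi[\omega_1\cdots\omega_n],\qquad\mathcal E_n(G',\psi)=h(T_n|\mu^{G'}_\psi).$$

A candidate is *$\varepsilon$-optimal* if, for at least one of these criteria, its value is within $\varepsilon$ of the infimum over all candidates of radius $R$. In particular, exact minimizers are $\varepsilon$-optimal for every $\varepsilon\ge0$.

**Theorem 1.** Let $\theta\in(0,1)$ and $D\ge1$. There are $c,C,n_0$, depending only on $N,\theta,D$, with the following property. Let $G$ be a grammar, $\phi\in B_D(G)$, $\mu=\mu_\phi^G$, $s=s(\phi)$ and $n\ge n_0$. Outside a set of $\mu$-measure at most $\exp(-n^c)$, for every $R$ with

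$$|\phi|_\theta+1/D\le R\le D, \tag{16}$$

every $n^{s-1}$-optimal candidate $(G',\psi)$ of radius $R$ satisfies

$$G'=G,\qquad h(\mu|\mu_\psi)+h(\mu_\psi|\mu)\le Cn^{s-1}.$$

The Borel–Cantelli lemma and (9) turn this into a statement about the potential itself.

**Corollary 1.** Let $|\phi|_\theta<R$. Almost surely, for all large $n$, every minimizer $(G',\psi)$ of either criterion has $G'=G$, and

$$\int|\log g_\psi-\log g_\phi|^2\,d\mu\le Cn^{s-1},\qquad\|\log g_\psi-\log g_\phi\|_\infty\le Cn^{-c},$$

with constants depending on $N,\theta,R$ and $|\phi|_\theta$.

**Example.** Let $\mu$ be the Bernoulli measure with weights $\pi_1,\dots,\pi_N$. Equation (1) becomes $\sum_a(\theta^2\pi_a)^s=1$. For equal weights the rate is $n^{-2/(2+d)}$, where $d=\log N/\alpha$ is the dimension of the shift space for $d_\theta$. For unequal weights it is strictly faster, although the criteria are unchanged.

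The theorem follows from two propositions. The first is deterministic.

**Proposition 1.** Assume (16). Let $T$ and $\nu$ be invariant measures on $\Omega_G$ with $\nu[w]=T[w]$ for all $w\in\mathcal C_\delta$, where $\delta\le c$. If $\psi\in B_R(G)$ maximizes $L(\psi)=T(\psi)-P(\psi)$ over $B_R(G)$ up to an error $\varepsilon$, then

$$h(\mu|\mu_\psi)+h(\mu_\psi|\mu)\le C\big(h(\nu|\mu)+\delta^{1-s}+\varepsilon\big).$$

**Proposition 2.** For $n\ge n_0$, outside a set of $\mu$-measure at most $\exp(-n^c)$, the following holds. All pairs allowed by $G$ occur in the sample, and there is an invariant measure $\nu$ on $\Omega_G$ with

$$\nu[w]=T_n[w]\quad\text{for all }w\in\mathcal C_{1/n},\qquad h(\nu|\mu)\le Cn^{s-1}.$$

### 4.2. Proof of Proposition 1

We first describe the ball as a sum of segments. Put $\kappa=(1-\theta)/(2\theta)$.

**Lemma 4.** A function $\psi$ belongs to $B_R(G)$ if and only if it can be written as

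$$\psi=\text{const}+\sum_{|w|\ge1}\psi_w1_{[w]},\qquad|\psi_w|\le\kappa R\theta^{|w|}. \tag{17}$$

*Proof.* Such a series has $\operatorname{var}_k\psi\le2\kappa R\sum_{j>k}\theta^j=R\theta^k$.

Conversely, let $\psi\in B_R(G)$. Choose inductively closed intervals $I_w\supset\psi([w])$ of length $R\theta^{|w|}$, with $I_{wa}\subset I_w$. This is possible because $\psi([wa])$ lies in $I_w$ and has diameter at most $R\theta^{|w|+1}$. Let $\psi_{wa}$ be the midpoint of $I_{wa}$ minus that of $I_w$. Then

$$|\psi_{wa}|\le\tfrac12R(\theta^{|w|}-\theta^{|w|+1})=\kappa R\theta^{|wa|}.$$

The midpoints along the prefixes of $x$ converge to $\psi(x)$. ∎

By compactness, $L$ has an exact maximizer $\hat\psi$ in $B_R(G)$. Put $\hat\mu=\mu_{\hat\psi}$. Differentiating $L$ along segments, we get

$$T(\chi-\hat\psi)\le\hat\mu(\chi-\hat\psi)\qquad\text{for all }\chi\in B_R(G). \tag{18}$$

Expand $\hat\psi$ as in (17). By Lemma 4, any single coefficient may be moved within its interval without leaving the ball. So (18) implies, for every nonempty $w$,

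$$\hat\psi_w\,\big(T[w]-\hat\mu[w]\big)=\kappa R\theta^{|w|}\,\big|T[w]-\hat\mu[w]\big|.$$

Expand $\phi$ with coefficients $|\phi_w|\le\kappa|\phi|_\theta\theta^{|w|}$, and put $m_w=|\nu[w]-\hat\mu[w]|$. On short words $\nu$ agrees with $T$, so (16) gives

$$(\hat\psi_w-\phi_w)(\nu[w]-\hat\mu[w])\ge(\kappa/D)\,\theta^{|w|}m_w.$$

On the other words, the left side is at least $-2\kappa D\theta^{|w|}m_w$. From (6) and $P(\hat\psi)=h(\hat\mu)+\hat\mu(\hat\psi)$ we have the identity

$$h(\nu|\mu)-h(\hat\mu|\mu)-h(\nu|\hat\mu)=\nu(\hat\psi-\phi)-\hat\mu(\hat\psi-\phi)=\sum_{|w|\ge1}(\hat\psi_w-\phi_w)(\nu[w]-\hat\mu[w]).$$

The series converges absolutely. Since $h(\nu|\hat\mu)\ge0$, we conclude that

$$h(\hat\mu|\mu)+\frac\kappa D\sum_{w\in\mathcal C_\delta}\theta^{|w|}m_w\le h(\nu|\mu)+2\kappa D\sum_{w\notin\mathcal C_\delta}\theta^{|w|}m_w.$$

Apply Lemma 3 with $\nu'=\hat\mu$ and $\eta=\min\{1/(2D^2),1/(4\kappa D)\}$. The sum over short words that it produces is absorbed on the left, and so is the term $\frac12h(\hat\mu|\mu)$. What remains is

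$$h(\hat\mu|\mu)\le3h(\nu|\mu)+C\delta^{1-s}.$$

For the approximate maximizer $\psi$, (6) and (18) give

$$\varepsilon\ge L(\hat\psi)-L(\psi)=h(\hat\mu|\mu_\psi)+T(\hat\psi-\psi)-\hat\mu(\hat\psi-\psi)\ge h(\hat\mu|\mu_\psi).$$

Lemma 2, with $\hat\mu$ as the intermediate measure, completes the proof. ∎

### 4.3. Proof of Proposition 2

Write $\mathcal S=\mathcal S_{1/n}$ and $g=g_\phi$. For a nonempty word $w$ and a symbol $a$, put

$$A_w=\sum_{j=1}^n1_{[w]}(\sigma^j\omega),\qquad Z_{a,w}=\sum_{j=1}^n1_{[w]}(\sigma^j\omega)\big(1_{\{\omega_j=a\}}-g(a\,\sigma^j\omega)\big).$$

These variables involve the whole sequence $\omega$. They serve only in the proof.

*1. Counts.* For $w\in\mathcal S$, (13) gives $|w|\asymp\log n$ and $n\mu[w]\asymp\theta^{-2|w|}\ge n^c$. Apply Lemma 1(c) to the indicators of the leaves and of the words of length two. Outside a set of measure $\exp(-n^c)$, all allowed pairs occur in the sample, and the event

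$$E=\{\,c_1n\mu[w]\le A_w\le C_1n\mu[w]\ \text{ for all }w\in\mathcal S\,\}$$

holds, for suitable constants $c_1,C_1$. In particular $T_n$ is carried by $\Omega_G$.

For $w\in\mathcal S$, the number $n'T_n[w]$ differs from $A_w$ by at most $C\log n$. Likewise, $n'T_n[aw]$ differs from $\sum_j1_{[w]}(\sigma^j\omega)1_{\{\omega_j=a\}}$ by at most $C\log n$. Hence $T_n[w]\asymp\mu[w]$, and $\pi(a|w)=T_n[aw]/T_n[w]$ satisfies

$$|\pi(a|w)-g(ax)|\le C\,\frac{|Z_{a,w}|+\log n}{n\mu[w]}+C\theta^{|w|},\qquad x\in[w]. \tag{19}$$

*2. Fluctuations.* We use the Gaussian method of mixtures [19]. Fix $a$ and real numbers $\lambda_w$, $w\in\mathcal S$. Given $\sigma^j\omega$, the symbol $\omega_j$ has law $g(\cdot\,\sigma^j\omega)$, and exactly one leaf contains $\sigma^j\omega$. Hoeffding's lemma, applied successively for $j=1,\dots,n$, gives

$$\int\exp\sum_{w\in\mathcal S}\big(\lambda_wZ_{a,w}-\lambda_w^2A_w/8\big)\,d\mu\le1.$$

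Restrict the integral to $E$ and take $\lambda_w=\gamma_w\,(2/(C_1n\mu[w]))^{1/2}$. Then

$$\int_E\exp\Big(\sum_w\lambda_wZ_{a,w}\Big)\,d\mu\le\exp\Big(\sum_w\gamma_w^2/4\Big).$$

Averaging over independent standard Gaussian variables $\gamma_w$, we obtain

$$\int_E\exp\Big(\frac1{C_1}\sum_w\frac{Z_{a,w}^2}{n\mu[w]}\Big)\,d\mu\le2^{\#\mathcal S/2}.$$

By Markov's inequality, after removing from $E$ a set of measure at most $Ne^{-\#\mathcal S/2}$, we have

$$\sum_a\sum_{w\in\mathcal S}\frac{Z_{a,w}^2}{n\mu[w]}\le C\,\#\mathcal S. \tag{20}$$

By (12) and (13), the removed set has measure at most $\exp(-n^c)$.

*3. The measure $\nu$.* For a measure $\rho$ on $\Omega_G$, let $Q\rho$ be the law of $ax$, where $x$ has law $\rho$ and $a$ is drawn from $\pi(\cdot|w)$, with $w$ the leaf containing $x$. The map $Q$ is affine and weakly continuous.

The measures $\rho$ with $\rho[w]=T_n[w]$ for all $w\in\mathcal S$ form a nonempty compact convex set. For such a $\rho$ we have $Q\rho[aw]=T_n[aw]$ for all $w\in\mathcal S$. No word $aw$ with $w\in\mathcal S$ is short, so the cylinders $[aw]$ form a partition that refines the partition into leaves. (This is the finite-state property of context trees; see ref. 20.) Hence $Q$ preserves our set, and has a fixed point $\nu$ in it by the Markov–Kakutani theorem.

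The image of $Q\nu$ under $\sigma$ is $\nu$, so $\nu$ is invariant. Moreover $g_\nu(ax)=\pi(a|w)$ for $x\in[w]$, $w\in\mathcal S$. Every short cylinder is a union of leaves, so $\nu$ agrees with $T_n$ on $\mathcal C_{1/n}$.

Finally, we combine (7), (19), (20), (13) and the bound $\log^2n\le n\mu[w]$:

$$h(\nu|\mu)\le C\sum_a\sum_{w\in\mathcal S}\Big(\frac{Z_{a,w}^2+\log^2n}{n^2\mu[w]}+q(w)\Big)\le C\,\frac{\#\mathcal S}{n}\le Cn^{s-1}.\qquad∎$$

### 4.4. Selection of the Grammar and Proof of Theorem 1

We work on the event of Proposition 2. If $G'$ forbids a pair allowed by $G$, both criteria are infinite. If $G'\ge G$, then (6) and (2) give, uniformly over $\psi\in B_D(G')$,

$$\mathcal E_n(G',\psi)=P(\psi,G')-T_n(\psi),\qquad|\mathcal M_n(G',\psi)-\mathcal E_n(G',\psi)|\le C/n. \tag{21}$$

For $n\ge n_0$, an $n^{s-1}$-optimal candidate therefore minimizes $\mathcal E_n$ up to $2n^{s-1}$.

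Suppose that $G'\ge G$ and $G'\ne G$. The restriction of $\psi\in B_R(G')$ to $\Omega_G$ belongs to $B_R(G)$. As observed in refs. 1 and 2, $P(\psi,G')-P(\psi,G)>0$, because the unique equilibrium state on $\Omega_{G'}$ has full support. This difference is continuous in $\psi$ and unchanged by adding constants. By compactness it is at least $c$ on $B_D(G')$. So restriction to $\Omega_G$ lowers $\mathcal E_n$ by at least $c$, which by (12) exceeds $2n^{s-1}$ for $n\ge n_0$.

Hence $G'=G$. We conclude by Proposition 1 with $T=T_n$, $\delta=1/n$, $\varepsilon=2n^{s-1}$, and the measure $\nu$ of Proposition 2. ∎

## 5. FINITE-RANGE POTENTIALS AND THE CHOICE OF THE RADIUS

The search in Theorem 1 can be made finite-dimensional. Truncating (17) at length $r$ gives a potential of range $r$ in the same ball, at uniform distance at most $R\theta^r/2$. By (21), minimizers over the candidates of range $r$ are $n^{s-1}$-optimal on the event of Proposition 2, provided $r\ge\alpha^{-1}\log n$ and $n\ge n_0$. Any such $r$ gives the rate $n^{s-1}$, so the range needs no tuning.

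The finite-range estimate of ref. 2, Section 6, supplies a suitable radius. Put $r=2+\lfloor\log\log n\rfloor$. On the subshift defined by the observed pairs, let

$$\chi_n(x)=\log\frac{T_n[x_1\cdots x_r]}{T_n[x_2\cdots x_r]},\qquad R_n=1+|\chi_n|_\theta,$$

with $R_n=1$ if this is not defined or not finite.

**Corollary 2.** Let $G$ be any grammar, $\phi\in\Phi_\theta(G)$ and $\mu=\mu_\phi^G$. Almost surely, for all large $n$, every minimizer $(G',\psi)$ of either criterion over the candidates of radius $R_n$ satisfies

$$G'=G,\qquad h(\mu|\mu_\psi)+h(\mu_\psi|\mu)\le C_\phi\,n^{s(\phi)-1},$$

where $C_\phi$ is a deterministic constant.

*Proof.* Put $g=g_\phi$. It is enough to show that $R_n\to1+|\log g|_\theta$ almost surely. Indeed, we can then apply Theorem 1 to the equivalent potential $\log g$, with $D=2+|\log g|_\theta$.

In this proof the constants depend on $\phi$. There are at most $(\log n)^C$ words $w$ of length $r-1$, each of measure at least $(\log n)^{-C}$. We use Lemma 1(c), Azuma's inequality for the reversed martingales $Z_{a,w}$, and the Borel–Cantelli lemma. Almost surely, for large $n$, the observed pairs are those of $G$, and all these words satisfy $A_w\asymp n\mu[w]$ and $|Z_{a,w}|\le n^{2/3}$.

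Hence, for admissible $aw$, the ratio $T_n[aw]/T_n[w]$ is within $O(n^{-1/4})$ of an average of values of $g$ on $[aw]$. It follows that $\chi_n\to\log g$ uniformly, and so $\liminf|\chi_n|_\theta\ge|\log g|_\theta$. It also follows that

$$\operatorname{var}_k\chi_n\le\operatorname{var}_k\log g+O(n^{-1/4})\qquad(k<r),$$

while $\operatorname{var}_k\chi_n=0$ for $k\ge r$. Since $\theta^{-r}n^{-1/4}\to0$, we get $\limsup|\chi_n|_\theta\le|\log g|_\theta$. ∎

## 6. LOWER BOUNDS

In this section $G$ and $\phi\in\Phi_\theta(G)$ are fixed, and the constants may depend on them. We write $\mu=\mu_\phi$, $g=g_\phi$ and $s=s(\phi)$.

### 6.1. Optimality of the Rate

For $\rho>0$ let

$$U_n=\{\psi\in\Phi_\theta(G):|\psi-\phi|_\theta\le\rho,\ \|\psi-\phi\|_\infty\le1/\log n\}.$$

The function $p(t)-2\alpha t$ has slope at most $-2\alpha$. Replacing $\phi$ by $\psi$ changes it by at most $2\|\psi-\phi\|_\infty$. Therefore $|s(\psi)-s|\le\|\psi-\phi\|_\infty/\alpha$, and $n^{s(\psi)}\asymp n^s$ on $U_n$. If $R>|\phi|_\theta+\rho$, Theorem 1 thus gives the rate $n^{s-1}$ uniformly on $U_n$. This cannot be improved, even when the grammar is known.

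**Theorem 2.** For every $\rho>0$ there is $c>0$ such that, for all large $n$ and every rule $\nu_n$ assigning an invariant measure to each sample of length $n$,

$$\sup_{\psi\in U_n}\mu_\psi\big\{\omega:h(\nu_n|\mu_\psi)\ge c\,n^{s-1}\big\}\ge\tfrac12.$$

*Proof.* We follow the standard hypercube method [21]. Since $G$ is primitive and $N\ge2$, some symbol $j_0$ has at least two predecessors. Let $i_0$ be one of them. Let $\mathcal W$ be the set of leaves in $\mathcal S_{1/n}$ that begin with $j_0$, and put $m=\#\mathcal W\asymp n^s$. For a small $\lambda>0$ and $\xi\in\{0,1\}^{\mathcal W}$, define

$$F_\xi=\lambda\sum_{w\in\mathcal W}\xi_w\theta^{|w|}1_{[w]},\qquad g_\xi(ax)=g(ax)\Big(1+F_\xi(x)\big(1_{\{a=i_0\}}-g(i_0x)\big)\Big).$$

Then $\sum_ag_\xi(ax)=1$. Thus $\phi^\xi=\phi+\log(g_\xi/g)$ has normalized potential $\log g_\xi$ and the same pressure as $\phi$. Let $\mu_\xi$ be its Gibbs measure.

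If two points share their first $k$ symbols and lie in different leaves, both leaves are longer than $k$. Hence $|F_\xi|_\theta\le\lambda$. It follows that

$$|\phi^\xi-\phi|_\theta\le C\lambda,\qquad\|\phi^\xi-\phi\|_\infty\le Cn^{-c}.$$

So $\phi^\xi\in U_n$ for small $\lambda$ and large $n$. By (2) and (13), $\mu_\xi[w]\asymp\mu[w]$ for $w\in\mathcal W$. Furthermore,

$$\sum_a|g_\xi(ax)-g_{\xi'}(ax)|=2g(i_0x)(1-g(i_0x))\,|F_\xi(x)-F_{\xi'}(x)|,$$

and $g(i_0x)(1-g(i_0x))\ge c$ on $[j_0]$. With $d_H$ the Hamming distance, (7) and (13) give

$$h(\mu_\xi|\mu_{\xi'})\asymp\lambda^2d_H(\xi,\xi')/n, \tag{22}$$

with constants independent of $\lambda$. Taking $\xi'=0$ and using (6), we get $D_n(\mu_\xi|\mu)\le C\lambda^2m+C$.

The Varshamov–Gilbert lemma gives a set $\Xi\subset\{0,1\}^{\mathcal W}$ of at least $2^{m/8}$ points at mutual distances at least $m/8$. By Fano's inequality, any rule for guessing $\xi\in\Xi$ from the sample errs, for some $\xi$, with probability at least

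$$1-\frac{C\lambda^2m+C+\log2}{(m/8)\log2}.$$

We fix $\lambda$ so small that this exceeds $1/2$ for large $n$.

By (8) and (22), for a small enough $c$, at most one $\xi\in\Xi$ satisfies $h(\nu_n|\mu_\xi)<c\,n^{s-1}$. Guessing this $\xi$ whenever it exists defines a rule of the above kind, and the theorem follows. ∎

### 6.2. Elimination Is Slower

Section 4 of ref. 2 discards the potentials that fit the sample worse than $\phi$. We now show that the survivors can be much farther away than the minimizer.

Suppose $s>1/2$. This is equivalent to $p(1/2)>\alpha$, and holds for any given potential once $\theta$ is close enough to $1$. Since $p(s)=2\alpha s>\alpha>p(1)$, there is $t\in(s,1)$ with $p(t)=\alpha$.

**Proposition 3.** Let $s>1/2$ and $|\phi|_\theta<R$. There is $c>0$ such that almost surely, for all large $n$, some $\psi\in B_R(G)$ is strictly better than $\phi$ for both criteria and satisfies $h(\mu|\mu_\psi)\ge c\,n^{t-1}$.

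For the uniform Bernoulli measure with $d>2$, this distance is $n^{-1/d}$, while the minimizer is within $Cn^{-2/(2+d)}$.

*Proof.* Let $\beta>0$ be small. Until the last line, the constants do not depend on $\beta$. Stop each sequence at its first prefix $w$ with $\mu[w]\le\beta/n$. By (3), the resulting words form a partition $\mathcal V$, with $\mu[w]\asymp\beta/n$ and $|w|\asymp\log n$ for large $n$.

Put $u=\sum_{w\in\mathcal V}\theta^{|w|}1_{[w]}$. Since $\mu_{t\phi}[w]\asymp\mu[w]^t\theta^{|w|}$, we have $\mu(u)\asymp(\beta/n)^{1-t}$. By Lemma 1(c), almost surely for large $n$,

$$Y:=T_n(u)\asymp(\beta/n)^{1-t}.$$

Let $v$ be the part of the sum defining $u$ in which $T_n[w]>0$. These words have $T_n[w]\ge1/(2n)\ge\mu[w]/(2\beta)$. Hence

$$T_n(v)=Y,\qquad\mu(v)\le2\beta Y,\qquad|v|_\theta\le1,\qquad\|v\|_\infty\le n^{-c}.$$

Consider the concave function $\Gamma$ and the convex function $H$ given by

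$$\Gamma(f)=T_n(f)-P(\phi+f)+P(\phi),\qquad H(f)=P(\phi+f)-P(\phi)-\mu(f).$$

Thus $\Gamma(f)$ is the gain in $\mathcal E_n$ on passing from $\phi$ to $\phi+f$, and $H(f)=h(\mu|\mu_{\phi+f})$. Put $\gamma=(R-|\phi|_\theta)/2$. For small $\beta$ and large $n$, Lemma 1(a) with $M=1$ gives

$$\Gamma(2\gamma v)\ge2\gamma Y-C\gamma\beta Y\ge\gamma Y.$$

Fix $f\in\Phi_\theta(G)$, not cohomologous to a constant, with $\mu(f)=0$. Then $H(\lambda f)\asymp\lambda^2$ for small $\lambda$. Choose $\lambda$ with $\lambda T_n(f)\ge0$ and $\lambda^2=c_2\gamma Y$, where the constant $c_2>0$ is so small that

$$\Gamma(2\lambda f)\ge-H(2\lambda f)\ge-\gamma Y/2.$$

For large $n$, the potential $\psi=\phi+\gamma v+\lambda f$ lies in $B_R(G)$. By concavity, $\Gamma(\gamma v+\lambda f)\ge\gamma Y/4$. Since $nY\to\infty$, (21) shows that $\psi$ is better than $\phi$ for both criteria.

Finally, $v\ge0$ gives $H(-\gamma v)\le\gamma\mu(v)\le2\beta\gamma Y$. By convexity,

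$$H(\gamma v+\lambda f)\ge2H(\lambda f/2)-H(-\gamma v)\ge(c-2\beta)\gamma Y.$$

Fixing $\beta$ small enough completes the proof. ∎

## 7. CONCLUSIONS AND PERSPECTIVES

Given $\theta$, the two criteria of ref. 2 identify every primitive grammar and every Gibbs measure with a potential in $\Phi_\theta$, once they are applied to a ball of suitable radius. They do so at the locally optimal rate. The exponent depends on the measure through its pressure function, and the criteria attain it without any tuning of the range.

Three questions remain. We have taken $\theta$ as given, and have not studied its selection from the sample. Our proof needs the true potential to lie strictly inside the ball; Corollary 2 arranges this, but the boundary case of a prescribed ball is not covered. Lastly, Corollary 1 gives a polynomial rate in the uniform norm, and we do not know whether the two criteria are optimal for that norm as well.
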